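\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}

\title{The Limits of Unified Single-loop Algorithms with Constant Parameters for Nonconvex-Concave and Convex-Nonconcave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating gradient projection (AGP) algorithm solves nonconvex-concave and convex-nonconcave minimax problems with the same update formulas, but with different parameters. We ask whether one choice of parameters can serve both settings. We study all algorithms that evaluate each partial gradient once per iteration and update a finite memory linearly with constant coefficients. We prove that every such algorithm, if it is stable on one fixed quadratic, fails on a $3+3$ dimensional problem that is nonconvex-strongly concave or strongly convex-nonconcave, with condition number bounded by an absolute constant. From some initial memory, its normalized stationarity gap stays above an absolute constant forever. The result covers doubly smoothed gradient descent ascent, and it allows the coefficients to depend on the target accuracy $\eps$.

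For bilinear coupling, one choice of parameters does suffice. We give an algorithm of the same type that needs $\cO(\kappa^2\eps^{-2})$ iterations in both of these settings, where $\kappa$ is the condition number. On compact sets it needs $\cO(\eps^{-4})$ iterations without strong convexity or concavity. The first bound is optimal in the following sense. For large $\kappa$, every algorithm of this type that converges in both unconstrained bilinear settings needs $\Omega(\kappa^2\eps^{-2})$ iterations to query an $\eps$-stationary point, as $\eps\to0$, from some initial memory of norm $\cO(\eps)$.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y} f(x,y),\tag{P}
\end{equation}
where $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are nonempty closed convex sets and $\nabla f$ is Lipschitz continuous. Stationary points can be computed efficiently when $f$ is concave in $y$, and also when $f$ is convex in $x$. Xu, Zhang, Xu and Lan \cite{Xu} treated both settings by a unified single-loop method, the alternating gradient projection (AGP) algorithm. It finds an $\eps$-stationary point in $\cO(\eps^{-2})$ iterations under strong concavity or strong convexity, and in $\cO(\eps^{-4})$ iterations otherwise. Its parameters depend on the setting: the stepsize for $x$ is the small one in the first setting, and the stepsize for $y$ in the second.

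When the setting is known, the complexity is by now well understood. Let $\kappa$ be the condition number of a nonconvex-strongly concave problem. Gradient descent ascent (GDA) needs $\cO(\kappa^2\eps^{-2})$ iterations \cite{LJJ1}, smoothed GDA \cite{ZXSL} needs $\cO(\kappa\eps^{-2})$ \cite{YOLH}, and nested-loop methods need $\tilde\cO(\sqrt\kappa\,\eps^{-2})$ \cite{LJJ2}. For general nonconvex-concave problems, Li et al.\ \cite{LNPZ} obtained $\cO(\eps^{-3})$ by combining smoothing with the regularization of AGP. They also showed that $\eps^{-4}$ is tight for AGP with constant parameters under their stepsize conditions. A single-loop method with leading complexity $\cO(\eps^{-5/2})$ is given in \cite{ZXS}, and this order is optimal for deterministic first-order methods \cite{PZL}.

Less is known about unification itself. Doubly smoothed GDA (DS-GDA) \cite{DSGDA} and its optimistic variant \cite{DSOGDA} were proposed as universal methods, intended to handle both settings with the same parameters. On the negative side, the stepsize ratio of plain GDA must favor the concave variable by a factor of order $\kappa$ \cite{LFDJ}, so plain GDA cannot serve both settings. That argument does not address smoothing, momentum or extrapolation. We know of no earlier obstruction that does.

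\medskip\noindent{\bfseries Contributions.}
We study \emph{linear single-loop algorithms} (Definition \ref{def:alg}). Like AGP, they evaluate $\nabla_xf$ once and $\nabla_yf$ once per iteration. The two evaluation points may differ, and the memory may have any finite size. The coefficients are constant along the run but may depend on $\eps$. We allow the worst initial memory; for AGP this is just the starting point.

First, no such algorithm is unified (Theorem \ref{thm:imp}). Assume only that it is stable on one decoupled quadratic. Then it has a bounded run whose normalized stationarity gap stays above an absolute constant. The problem is nonconvex-strongly concave or strongly convex-nonconcave, and its condition number is at most an absolute constant. In particular, no parameter choice for DS-GDA with stable stepsizes works in both settings for all feasible initial iterates and smoothing centers.

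Second, unification is possible when the coupling is bilinear, that is, $f(x,y)=F(x)+\ip{Bx}{y}-G(y)$. We give a symmetric algorithm with complexity $\cO(\kappa^2\eps^{-2})$ whenever one of $F,G$ is strongly convex (Theorem \ref{thm:up}). On compact sets, its complexity is $\cO(\eps^{-4})$ whenever one of them is convex (Corollary \ref{cor:up}).

Third, the factor $\kappa^2$ is optimal among linear single-loop algorithms that converge in both unconstrained bilinear settings (Theorem \ref{thm:low}). The lower bound holds for large $\kappa$ and small $\eps$, concerns the query points, and uses an initial memory of norm $\cO(\eps)$. Smoothed GDA is a linear single-loop algorithm, so within this class, not knowing the setting costs a factor of at least $\kappa$. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Complexity of finding an $\eps$-stationary point of \eqref{P}. The last two rows concern linear single-loop algorithms, under the assumptions of the cited results.}\label{tab}
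\smallskip
\begin{tabular}{l|c|c}
\hline
& strongly concave or convex & concave or convex\\ \hline
Setting known, general algorithms & $\tilde\cO(\sqrt\kappa\,\eps^{-2})$ \cite{LJJ2} & $\cO(\eps^{-5/2})$ \cite{PZL,ZXS}\\
Setting known, linear single-loop & $\cO(\kappa\eps^{-2})$ \cite{YOLH} & $\cO(\eps^{-3})$ \cite{LNPZ}\\ \hline
Unified, general coupling & impossible (Thm.~\ref{thm:imp}) & impossible (Thm.~\ref{thm:imp})\\
Unified, bilinear coupling & $\Theta(\kappa^2\eps^{-2})$ (Thms.~\ref{thm:up}, \ref{thm:low}) & $\cO(\eps^{-4})$ (Cor.~\ref{cor:up})\\ \hline
\end{tabular}
\end{table}

Some restriction on the algorithms is unavoidable. With two gradient evaluations per iteration, or with coefficients of period two, one can run one method for each setting side by side and keep the best iterate. Our negative results therefore describe what a single iteration can do. They are not oracle lower bounds.

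Several ideas come from earlier work. Algorithms are modeled as linear systems in \cite{LRP,ASS}, and rotating trajectories serve as counterexamples in \cite{GTD}. Arguments based on omitted values of transfer functions are classical in simultaneous stabilization \cite{Blondel}. Our algorithm combines the averaged gradient points of the accelerated primal-dual method \cite{CLO}, extrapolation as in \cite{CP,Malitsky}, and smoothing terms as in \cite{ZXSL,DSGDA}.

Section \ref{sec:2} defines the algorithms and collects the tools. Section \ref{sec:3} treats general coupling, Section \ref{sec:4} treats bilinear coupling, and Section \ref{sec:5} discusses what remains open.

\medskip\noindent{\bfseries Notation.}
We write $z=(x,y)$ and use Euclidean norms. The projection onto $\X$ is $\mathcal P_\X$, and its normal cone is $\mathcal N_\X$. We identify $\R^2$ with $\C$, so that $\ip ab=\operatorname{Re}(\bar ab)$. The set $\E=\{\zeta\in\C:|\zeta|\ge1\}\cup\{\infty\}$ is the closed exterior of the unit disc. The letter $C$ denotes positive absolute constants that may change from line to line. The word ``nonconvex'' means ``not necessarily convex''.

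\section{Linear Single-loop Algorithms for \eqref{P}}\label{sec:2}

\begin{defi}\label{def:alg}
A \emph{linear single-loop algorithm} stores finitely many vectors $X_k\in(\R^n)^r$ and $Y_k\in(\R^m)^r$, and iterates
\begin{equation}\label{eq:alg}
\begin{aligned}
x_k'&=\alpha_1^\top X_k, & y_k'&=\alpha_2^\top Y_k, & u_k&=\nabla_xf(x_k',y_k'), & X_{k+1}&=A_xX_k+b_xu_k,\\
x_k''&=\alpha_3^\top X_k+\alpha_0u_k, & y_k''&=\alpha_4^\top Y_k, & v_k&=\nabla_yf(x_k'',y_k''), & Y_{k+1}&=A_yY_k+b_yv_k.
\end{aligned}
\end{equation}
The coefficients $A_x,A_y\in\R^{r\times r}$, $b_x,b_y,\alpha_1,\dots,\alpha_4\in\R^r$ and $\alpha_0\in\R$ do not depend on $k$, $f$, $n$ or $m$. They, and $r$, may depend on $\eps$ and on the constants that define the problem class. A \emph{run} is a solution of \eqref{eq:alg} from some initial memory $(X_0,Y_0)$. Its \emph{query points} are $z_k'=(x_k',y_k')$ and $z_k''=(x_k'',y_k'')$. A \emph{projected version} is any modification of \eqref{eq:alg} that preserves the runs whose query points are all feasible.
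\end{defi}

For example, AGP with constant parameters $\beta,\gamma,b,c$ is
\[
x_{k+1}=\mathcal P_\X\big(x_k-\tfrac1\beta(\nabla_xf(x_k,y_k)+bx_k)\big),\qquad
y_{k+1}=\mathcal P_\Y\big(y_k+\tfrac1\gamma(\nabla_yf(x_{k+1},y_k)-cy_k)\big).
\]
This is a projected version with $r=1$. With constant parameters, the definition also covers simultaneous and optimistic GDA, momentum, smoothed GDA, DS-GDA, and the extrapolated GDA of \cite{LCY}.

\begin{defi}
The \emph{stationarity gap} at $z\in\X\times\Y$ is
\[
\res(z)=\operatorname{dist}\big(0,(\nabla_xf(z),-\nabla_yf(z))+\mathcal N_{\X\times\Y}(z)\big).
\]
The point $z$ is \emph{$\eps$-stationary} if $\res(z)\le\eps$.
\end{defi}

The gap in \cite{Xu} is the norm of the gradient mapping
\begin{equation}\label{eq:gm}
\Big(\beta\big(x-\mathcal P_\X(x-\tfrac1\beta\nabla_xf(z))\big),\ \gamma\big(y-\mathcal P_\Y(y+\tfrac1\gamma\nabla_yf(z))\big)\Big).
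\end{equation}
This norm is at most $\res(z)$. Without constraints, both equal $\|\nabla f(z)\|$.

We use the following scaling in both lower bounds. If $f(z)=\ell R^2\hat f(z/R)$, then the runs on $f$ are $R$ times the runs on $\hat f$ of the algorithm with $\alpha_0,b_x,b_y$ multiplied by $\ell$.

Our first lemma describes an algorithm by six polynomials. Let $\mathsf s$ be the shift, $(\mathsf s\xi)_k=\xi_{k+1}$.

\begin{lem}\label{lem:poly}
There are two triples of real polynomials $(D_x,N_x,M_x)$ and $(D_y,N_y,M_y)$ with the following properties. Neither triple has a common root. The polynomials $D_x,D_y$ are monic, and
\[
\deg N_x<\deg D_x,\qquad \deg M_x\le\deg D_x,\qquad \deg N_y,\deg M_y<\deg D_y .
\]
For arbitrary sequences $\xi_k\in\R^n$ and $\eta_k\in\R^m$, put
\begin{equation}\label{eq:latent}
\begin{aligned}
u&=D_x(\mathsf s)\xi,& x'&=-N_x(\mathsf s)\xi,& x''&=-M_x(\mathsf s)\xi,\\
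v&=D_y(\mathsf s)\eta,& y''&=N_y(\mathsf s)\eta,& y'&=M_y(\mathsf s)\eta.
\end{aligned}
\end{equation}
If $u_k=\nabla_xf(z_k')$ and $v_k=\nabla_yf(z_k'')$ for $0\le k<K\le\infty$, then these are the first $K$ pairs of query points of a run on $f$. Its initial memory depends only on $\xi,\eta$ and the algorithm.
\end{lem}

\begin{proof}
For every sequence $\tilde\xi$, the sequences $X=\operatorname{adj}(\mathsf sI-A_x)b_x\tilde\xi$ and $u=\det(\mathsf sI-A_x)\tilde\xi$ satisfy $X_{k+1}=A_xX_k+b_xu_k$. Thus $u,-x',-x''$ arise from $\tilde\xi$ through three polynomials with the stated degree relations. Divide them by their monic greatest common divisor $g$. Every sequence $\xi$ has the form $g(\mathsf s)\tilde\xi$, which gives the first line of \eqref{eq:latent}. The second line is obtained in the same way. The only remaining equations in \eqref{eq:alg} are the two gradient equations.
\end{proof}

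The relations \eqref{eq:latent} are symmetric under the exchange $(x,x',x'',u,f)\leftrightarrow(y,y'',y',-v,-f)$. This exchange is what ``by symmetry'' means in the lower bounds.

For real $a,c$ and $w\ge0$, define a quadratic on $\C\times\C$ and a monic polynomial by
\[
q_{a,c,w}(x,y)=\tfrac a2|x|^2+\sqrt w\,\ip xy-\tfrac c2|y|^2,\qquad
\chi_{a,c,w}=(D_x+aN_x)(D_y+cN_y)+wM_xM_y .
\]
The degree of $\chi_{a,c,w}$ does not depend on $(a,c,w)$. Call a polynomial \emph{stable} if all its roots have modulus less than one. Put
\[
p_x=\frac{D_x}{D_x+N_x},\quad T_x=\frac{M_x}{D_x+N_x},\quad
p_y=\frac{D_y}{D_y+N_y},\quad T_y=\frac{M_y}{D_y+N_y},\quad T=T_xT_y .
\]
Then $p_x(\infty)=p_y(\infty)=1$, $T(\infty)=0$, and
\begin{equation}\label{eq:ratio}
\chi_{a,c,w}/\chi_{1,1,0}=\big(a+(1-a)p_x\big)\big(c+(1-c)p_y\big)+wT .
\end{equation}
Thus $T$ measures how strongly the algorithm reacts to the coupling between $x$ and $y$.

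\begin{lem}\label{lem:quad}
(a) If $\chi_{a,c,w}(\zeta)=0$ and $|\zeta|\ge1$, then $q_{a,c,w}$ has a run with $(z_k',z_k'')=\zeta^k(z_0',z_0'')\ne0$.

(b) Suppose that $\chi_{1,1,0}$ is stable. Then $p_x,p_y,T_x,T_y$ have no poles in $\E$. For $|\zeta|=1$ and $d_x,d_y\in\C$, there are sequences of the form \eqref{eq:latent} with
\begin{equation}\label{eq:forced}
\begin{aligned}
u_k-x_k'&=d_x\zeta^k,& x_k'&=-(1-p_x(\zeta))d_x\zeta^k,& x_k''&=-T_x(\zeta)d_x\zeta^k,\\
v_k+y_k''&=d_y\zeta^k,& y_k''&=(1-p_y(\zeta))d_y\zeta^k,& y_k'&=T_y(\zeta)d_y\zeta^k.
\end{aligned}
\end{equation}

(c) If $\chi_{1,1,0}$, $\chi_{-1,\mu,w}$ and $\chi_{\mu,-1,w}$ are stable, then on the real interval $[1,\infty)$,
\begin{equation}\label{eq:key}
wT>(1-2p_x)\big(\mu+(1-\mu)p_y\big),\qquad wT>(1-2p_y)\big(\mu+(1-\mu)p_x\big).
\end{equation}
\end{lem}

\begin{proof}
(a) Take $(\xi_k,\eta_k)=\zeta^k(\xi_0,\eta_0)$. With all polynomials evaluated at $\zeta$, the gradient equations read
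\[
(D_x+aN_x)\xi_0=\sqrt wM_y\eta_0,\qquad (D_y+cN_y)\eta_0=-\sqrt wM_x\xi_0 .
\]
Their determinant is $\chi_{a,c,w}(\zeta)=0$, so there is a nonzero solution. If both query points were zero, then $u=v=0$ as well. Since neither triple has a common root, this would force $\xi_0=\eta_0=0$.

(b) We have $\chi_{1,1,0}=(D_x+N_x)(D_y+N_y)$. Take $\xi_k=d_x\zeta^k/(D_x+N_x)(\zeta)$ and $\eta_k=d_y\zeta^k/(D_y+N_y)(\zeta)$.

(c) A stable monic real polynomial is positive on $[1,\infty)$. Apply \eqref{eq:ratio}.
\end{proof}

Inequality \eqref{eq:key} expresses the conflict between the two settings. An algorithm built for strongly concave problems keeps $p_y$ of order $\mu$ until $p_x$ is large. A unified algorithm cannot do this in both directions, so $T$ must become large at some real point. The next lemma transfers such information to the unit circle, where the corresponding runs are bounded.

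Call a real rational function \emph{admissible} if it has no pole in $\E$ and takes no value in $(-\infty,0]$ on the interior of $\E$. It is then positive on $(1,\infty]$. Put $s(\lambda)=(\lambda-1)/(\lambda+1)$, with $s(\infty)=1$.

\begin{lem}\label{lem:harm}
Let $\lambda,\lambda'\in(1,\infty]$.

(a) If $h_1,\dots,h_j$ are admissible and $j\le4$, there is a point $\zeta$ with $|\zeta|=1$ and $|h_i(\zeta)|\le1024\,h_i(\lambda)$ for all $i$.

(b) If $h$ is admissible, then $h(\lambda)\le\max\{s(\lambda)/s(\lambda'),\,s(\lambda')/s(\lambda)\}^2\,h(\lambda')$.
\end{lem}

\begin{proof}
(a) Using principal roots, the function $U=\sum_i\operatorname{Re}\,(h_i/h_i(\lambda))^{1/4}$ is harmonic in the interior of $\E$. Its $i$th term is at least $|h_i/h_i(\lambda)|^{1/4}/\sqrt2$, and $U(\lambda)\le4$. By the minimum principle, every circle $|\zeta|=t$ with $1<t<\lambda$ contains a point where $U\le4$. At that point $|h_i|\le(4\sqrt2)^4h_i(\lambda)$. Let $t\downarrow1$ and pass to a convergent subsequence.

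(b) The map $s$ sends the interior of $\E$ conformally onto the right half-plane. Apply Harnack's inequality there to the positive harmonic function $\operatorname{Re}\sqrt h$.
\end{proof}

\section{Nonconvergence Analysis for General Coupling}\label{sec:3}

We exclude only the algorithms that are unstable on one decoupled quadratic.

\begin{ass}\label{ass:stab}
No run of \eqref{eq:alg} on $\frac L8(\|x\|^2-\|y\|^2)$ has exponentially growing query points.
\end{ass}

In the lemmas of this section we scale so that $L=4$, and the function above is then $q_{1,1,0}$. The number $\mu\in(0,1/2]$ is an absolute constant that will be chosen in the proof of Theorem \ref{thm:imp}.

A \emph{trap} consists of a function $g$ on $\C\times\C$, a point $z^*$ and a run on $g$, such that:
\begin{itemize}
\item[(i)] $\nabla g$ is $2$-Lipschitz, and $g$ is $\mu$-strongly convex in $x$ or $\mu$-strongly concave in $y$;
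\item[(ii)] $\|\nabla g(z)\|\ge\frac\mu2\|z-z^*\|$ for all $z$;
\item[(iii)] all query points have norm at most $1$, and one of the sequences $(z_k')$, $(z_k'')$ stays at distance at least $1/8$ from $z^*$.
\end{itemize}
The other query sequence, or an average of the iterates, might still approach $z^*$. One more coordinate for each player removes this possibility.

\begin{lem}\label{lem:lift}
Given a trap, there is a function $f$ on $(\C\times\R)\times(\C\times\R)$ with $4$-Lipschitz gradient that is $\frac\mu2$-strongly convex in its first argument or $\frac\mu2$-strongly concave in its second. The run of the trap, extended by zeros, is a run on $f$. Moreover, $\|\nabla f\|\ge\mu/C$ on the whole subspace $\mathcal S=(\C\times\{0\})\times(\C\times\{0\})$.
\end{lem}

\begin{proof}
Fix a smooth function $\varphi$ with $\varphi(z)=1$ for $\|z\|\le1/16$ and $\varphi(z)=0$ for $\|z\|\ge1/8$. By symmetry, assume that $(z_k')$ is the sequence in (iii). Put
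\[
f\big((x,t_1),(y,t_2)\big)=g(z)+\tfrac12t_1^2-\tfrac12t_2^2+\epsilon\sin(t_1)\,\varphi(z-z^*),
\]
where $\epsilon=\mu/C$ is so small that the last term has a $\frac\mu2$-Lipschitz gradient. The claims on smoothness and curvature follow from (i).

On $\mathcal S$ we have $\nabla_zf=\nabla g$, $\partial_{t_2}f=0$ and $\partial_{t_1}f=\epsilon\varphi(z-z^*)$. The last quantity vanishes at every $z_k'$, so the run is unchanged. Finally, on $\mathcal S$ we have $\|\nabla f\|\ge\epsilon$ if $\|z-z^*\|\le1/16$, and $\|\nabla f\|\ge\mu/32$ otherwise, by (ii).
\end{proof}

We next show that an algorithm with no quadratic trap reacts very strongly to the coupling at some frequency.

\begin{lem}\label{lem:gain}
Suppose that Assumption \ref{ass:stab} holds and that there is no trap with quadratic $g$. Then $\chi_{1,1,0}$ is stable, and there is $\zeta$ with $|\zeta|=1$ such that
\begin{equation}\label{eq:gain}
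|1-p_x(\zeta)|\le1282,\qquad|1-p_y(\zeta)|\le1282,\qquad|T(\zeta)|\ge\frac1{16384\,\mu}-1 .
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal Q$ be the set of triples $(a,c,w)\in[-1,1]^2\times[0,1]$ with $\max\{a,c\}\ge\mu$ and $ac+w\ge\mu$. For such a triple, the matrix $\left(\begin{smallmatrix}a&\sqrt w\\ \sqrt w&-c\end{smallmatrix}\right)$ has norm at most $2$ and determinant of modulus at least $\mu$. Hence $q_{a,c,w}$ satisfies (i) and (ii) with $z^*=0$. If $\chi_{a,c,w}$ had a root of modulus one, the run in Lemma \ref{lem:quad}(a), scaled so that $\max\{\|z_0'\|,\|z_0''\|\}=1$, would give a trap. So no such root exists on $\mathcal Q$.

By Assumption \ref{ass:stab} and Lemma \ref{lem:quad}(a), $\chi_{1,1,0}$ is therefore stable. The set $\mathcal Q$ is path-connected: if $c\ge\mu$, raise $a$ to $1$, then raise $c$ to $1$, then lower $w$ to $0$; the case $a\ge\mu$ is symmetric. By continuity of the roots, $\chi_{a,c,w}$ is stable on all of $\mathcal Q$.

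Apply \eqref{eq:ratio} to $(1,1,w)$ with $w\in[0,1]$, and to $(a,1,0)$ and $(1,a,0)$ with $a\in[1/2,1]$. This shows that $T$, $p_x$ and $p_y$ omit $(-\infty,-1]$ on $\E$. Thus $1/(1+T)$, $1+p_x$ and $1+p_y$ are admissible.

We claim that $|p_x(1)|<1/4$. Let $\varrho=\max\{1,|1-p_x(1)|,|T_x(1)|\}$ and $d=1/\varrho$. Consider $g=q_{1,1,0}+\ip dx$, with $z^*=(-d,0)$. By \eqref{eq:forced} with $\zeta=1$, $d_x=d$ and $d_y=0$, it has a constant run whose query points lie in the unit ball. Their distances to $z^*$ are $|p_x(1)|/\varrho$ and $|1-T_x(1)|/\varrho$. If $\varrho>2$, one of them is at least $(\varrho-1)/\varrho\ge1/2$. If $\varrho\le2$ and $|p_x(1)|\ge1/4$, the first is at least $1/8$. Both cases give a trap, which proves the claim. By symmetry, $|p_y(1)|<1/4$.

Since $p_x(\infty)=p_y(\infty)=1$, there is a real $\lambda>1$ with $\max\{p_x(\lambda),p_y(\lambda)\}=1/4$. The triples $(-1,\mu,2\mu)$ and $(\mu,-1,2\mu)$ belong to $\mathcal Q$, so \eqref{eq:key} gives $2\mu T(\lambda)>\frac12\cdot\frac14$. Lemma \ref{lem:harm}(a), applied to the three admissible functions above, now yields \eqref{eq:gain}.
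\end{proof}

A large value of $T$ lets the two query sequences move in different regions of the space. We exploit this by giving these regions different couplings.

\begin{lem}\label{lem:nonlin}
There is an absolute constant $C_1$ with the following property. Suppose that $\chi_{1,1,0}$ is stable and that, at some $\zeta$ with $|\zeta|=1$, we have $|1-p_x|,|1-p_y|\le1282$ and $|T|\ge C_1$. Then there is a trap.
\end{lem}

\begin{proof}
All rational functions are evaluated at $\zeta$. Put $b_1=|T|^{-1/2}$ and $b_2=-1/(b_1T)\in\C$, so that $|b_2|=b_1$. Fix a smooth function $\phi$ on $\C^2\setminus\{0\}$ that is homogeneous of degree zero, equals $1$ where $|y|\ge2|x|$, and equals $0$ where $|x|\ge2|y|$. Define
\[
g=q_{1,1,0}+\psi,\qquad \psi(z)=\phi(z)\ip x{b_1y}+(1-\phi(z))\ip{b_2x}y,\qquad\psi(0)=0 .
\]
The function $\psi$ is homogeneous of degree two and smooth away from the origin. Hence $\nabla\psi$ is $Cb_1$-Lipschitz and vanishes at the origin. For large $C_1$ we have $Cb_1\le1/2$, and then (i) and (ii) hold with $z^*=0$.

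In \eqref{eq:forced}, take $d_y\ne0$ and $d_x=b_1T_yd_y$. Then
\[
d_x\zeta^k=b_1y_k',\qquad d_y\zeta^k=b_2x_k''.
\]
For large $C_1$, it follows that $|x_k'|\le1282\,b_1|y_k'|<|y_k'|/2$ and $|y_k''|\le1282\,b_1|x_k''|<|x_k''|/2$. So $\phi=1$ near $z_k'$ and $\phi=0$ near $z_k''$. Consequently
\[
\nabla_xg(z_k')=x_k'+b_1y_k'=u_k,\qquad \nabla_yg(z_k'')=-y_k''+b_2x_k''=v_k,
\]
and we have a run by Lemma \ref{lem:poly}. Each query sequence has constant nonzero norm, so a suitable choice of $|d_y|$ gives (iii).
\end{proof}

The three lemmas combine to give the main result of this section.

\begin{thm}\label{thm:imp}
There are absolute constants $\kappa_0$ and $c_0\in(0,1]$ such that the following holds for all $L,R>0$. For every linear single-loop algorithm satisfying Assumption \ref{ass:stab}, there are a function $f$ on $\R^3\times\R^3$ and an initial memory such that:
\begin{itemize}
\item[(a)] $\nabla f$ is $L$-Lipschitz, and $f$ is $(L/\kappa_0)$-strongly concave in $y$ or $(L/\kappa_0)$-strongly convex in $x$;
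\item[(b)] all query points have norm at most $R$, and all stored vectors lie in $\R^2\times\{0\}$;
\item[(c)] $\|\nabla f(x,y)\|\ge c_0LR$ for all $x,y\in\R^2\times\{0\}$.
\end{itemize}
If $\X=\Y$ is the ball of radius $2R$ about the origin, then every projected version has the same run. At every convex combination of its query points, both $\res$ and the norm of \eqref{eq:gm} with $\beta,\gamma\ge L$ are at least $c_0LR$.
\end{thm}

\begin{proof}
Scale to $L=4$ and $R=1$. Choose $\mu$ so that $1/(16384\mu)-1\ge C_1$. Either there is a quadratic trap, or Lemmas \ref{lem:gain} and \ref{lem:nonlin} provide a trap. Lemma \ref{lem:lift} then gives (a)--(c), with $\kappa_0=8/\mu$.

The query points are feasible, so a projected version has the same run. Their convex combinations are interior points, where $\res=\|\nabla f\|$. If $\|x\|\le R$ and $\beta\ge L$, the first block of \eqref{eq:gm} has norm at least $\min\{\|\nabla_xf\|,LR\}$. The same holds for the second block.
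\end{proof}

The constants do not depend on the algorithm or on the size of its memory. Hence, for $\eps<c_0LR$, no tuning of the parameters in terms of $\eps$ or of an iteration budget helps. The theorem applies to AGP with constant parameters and $b,c\ge0$ whenever $2\beta\ge L/4+b$ and $2\gamma\ge L/4+c$.

It also applies to DS-GDA \cite{DSGDA}. The primal update of that method is
\[
x_{k+1}=\mathcal P_\X\big(x_k-\tau[\nabla_xf(x_k,y_k)+\varrho(x_k-\bar x_k)]\big),\qquad \bar x_{k+1}=\bar x_k+\theta(x_{k+1}-\bar x_k),
\]
with $\tau,\varrho>0$ and $\theta\in(0,1]$. The dual update is analogous, with its own parameters and with the gradient taken at $(x_{k+1},y_k)$. Suppose that $\tau(L+\varrho)\le1$ on both sides. On the quadratic in Assumption \ref{ass:stab}, each new stored vector is then a nonnegative combination of old ones with total weight at most one, so the assumption holds. In all our traps, the query points and gradients are multiplied by some $\zeta$ with $|\zeta|=1$ at each iteration. Hence $\bar x_k=\theta\zeta x_k/(\zeta-1+\theta)$ and $|\bar x_k|\le|x_k|$, and likewise for the dual center. The failing run therefore starts from feasible iterates and feasible smoothing centers.

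\section{Complexity Analysis for Bilinear Coupling}\label{sec:4}

Lemma \ref{lem:nonlin} used a nonlinear coupling. We now show that this was necessary, and we determine the cost of unification without it.

\begin{ass}\label{ass:bil}
$f(x,y)=F(x)+\ip{Bx}y-G(y)$, where $\nabla F$ and $\nabla G$ are $L$-Lipschitz and $\|B\|\le L$. At least one of $F$ and $G$ is $\mu$-strongly convex, with $0<\mu\le L$. We put $\kappa=L/\mu$.
\end{ass}

Let $\Phi(x)=\sup_{y\in\Y}f(x,y)$ and $\Psi(y)=\inf_{x\in\X}f(x,y)$. The initial gap is
\[
\Delta_f(z)=\begin{cases}
[\Phi(x)-\inf_\X\Phi]+[\Phi(x)-f(z)]&\text{if $G$ is $\mu$-strongly convex},\\
[\sup_\Y\Psi-\Psi(y)]+[f(z)-\Psi(y)]&\text{if $F$ is $\mu$-strongly convex}.
\end{cases}
\]
If both cases apply, either may be used.

\subsection{A Unified Algorithm}

\begin{alg}\label{alg:1}\leavevmode

\noindent\textbf{Step 1}: Choose $z_{-1},z_0,\bar z_0\in\X\times\Y$. Set $\theta=\mu/(40L)$ and $k=1$.

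\noindent\textbf{Step 2}: Compute
\begin{align*}
x_k&=\mathcal P_\X\Big(\frac{4Lx_{k-1}+\mu\bar x_{k-1}-\nabla_xf(\bar x_{k-1},\,2y_{k-1}-y_{k-2})}{4L+\mu}\Big),\\
y_k&=\mathcal P_\Y\Big(\frac{4Ly_{k-1}+\mu\bar y_{k-1}+\nabla_yf(2x_{k-1}-x_{k-2},\,\bar y_{k-1})}{4L+\mu}\Big).
\end{align*}

\noindent\textbf{Step 3}: Set $\bar z_k=(1-\theta)\bar z_{k-1}+\theta z_k$, increase $k$ by one, and return to Step 2.
\end{alg}

The gradients of $F$ and $G$ are evaluated only at feasible points. Without constraints, Algorithm \ref{alg:1} is a linear single-loop algorithm. We put $\delta=\|z_0-z_{-1}\|+\|z_0-\bar z_0\|$, which is zero for the natural initialization.

The algorithm is symmetric in the two players. In the analysis we may therefore assume that $F$ is $\mu$-strongly convex. The idea is to compare $y_k$ with an average of its past, and $x_k$ with an average of its \emph{future}. Fix $K\ge1$, and define points $\xi_k\in\X$ backwards by
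\[
\xi_K=\arg\min_{x\in\X}f(x,\bar y_K),\qquad \xi_{k-1}=(1-\theta)\xi_k+\theta x_k\quad(1\le k\le K).
\]
The potential function is
\[
V_k=f(\bar x_k,\bar y_k)-2f(m_k,\bar y_k)=F(\bar x_k)-2F(m_k)-\ip{B\xi_k}{\bar y_k}+G(\bar y_k),\qquad m_k=\tfrac12(\bar x_k+\xi_k).
\]
We also write
\[
a_k=x_k-\xi_k,\qquad (d_k,e_k)=z_k-\bar z_{k-1},\qquad w_k=(a_k,e_k),\qquad J(x,y)=(B^\top y,-Bx).
\]
A dot denotes a backward difference, so that $\dot z_k=z_k-z_{k-1}$. The optimality condition for Step 2 is
\begin{equation}\label{eq:opt}
-\big(\nabla F(\bar x_{k-1}),\nabla G(\bar y_{k-1})\big)-Jz_k+J(\dot z_k-\dot z_{k-1})-\mu(d_k,e_k)-4L\dot z_k\in\mathcal N_{\X\times\Y}(z_k).
\end{equation}

\begin{lem}\label{lem:step}
Suppose that Assumption \ref{ass:bil} holds with $F$ $\mu$-strongly convex. For $1\le k\le K$,
\begin{equation}\label{eq:step}
\frac{V_k-V_{k-1}}\theta\le-\frac{\mu-L\theta}2\big(\|w_k\|^2+\|d_k\|^2\big)-4L\ip{\dot z_k}{w_k}+\ip{J(\dot z_k-\dot z_{k-1})}{w_k}.
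\end{equation}
\end{lem}

\begin{proof}
Let $m=\frac12(\bar x_{k-1}+\xi_k)$. Then $m_k=m+\frac\theta2d_k$, $m_{k-1}=m+\frac\theta2a_k$ and $\bar x_{k-1}-m=\frac12(a_k-d_k)$. Smoothness and strong convexity give
\begin{align*}
F(\bar x_k)-F(\bar x_{k-1})&\le\theta\ip{\nabla F(\bar x_{k-1})}{d_k}+\tfrac{L\theta^2}2\|d_k\|^2,\\
2F(m_{k-1})-2F(m_k)&\le\theta\ip{\nabla F(m)}{a_k-d_k}+\tfrac{L\theta^2}4\|a_k\|^2,\\
\ip{\nabla F(m)}{a_k-d_k}&\le\ip{\nabla F(\bar x_{k-1})}{a_k-d_k}-\tfrac\mu2\|a_k-d_k\|^2,\\
G(\bar y_k)-G(\bar y_{k-1})&\le\theta\ip{\nabla G(\bar y_{k-1})}{e_k}+\tfrac{L\theta^2}2\|e_k\|^2.
\end{align*}
Since $\xi_{k-1}=\xi_k+\theta a_k$ and $\bar y_k=\bar y_{k-1}+\theta e_k$, we also have
\[
\ip{B\xi_{k-1}}{\bar y_{k-1}}-\ip{B\xi_k}{\bar y_k}=\theta\big(\ip{Ba_k}{y_k}-\ip{Bx_k}{e_k}\big)=\theta\ip{Jz_k}{w_k}.
\]
Combining these relations, we obtain
\begin{align*}
\frac{V_k-V_{k-1}}\theta\le{}&\ip{(\nabla F(\bar x_{k-1}),\nabla G(\bar y_{k-1}))+Jz_k}{w_k}\\
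&-\tfrac\mu2\|a_k-d_k\|^2+\tfrac{L\theta}2\big(\|w_k\|^2+\|d_k\|^2\big).
\end{align*}
The point $z_k-w_k=(\xi_k,\bar y_{k-1})$ is feasible, so the vector in \eqref{eq:opt} has a nonnegative inner product with $w_k$. Add this inner product to the right-hand side. The result follows from the identity $\mu\ip{d_k}{a_k}+\frac\mu2\|a_k-d_k\|^2=\frac\mu2(\|a_k\|^2+\|d_k\|^2)$.
\end{proof}

\begin{lem}\label{lem:sum}
Under the assumptions of Lemma \ref{lem:step},
\[
\sum_{k=1}^K\|z_k-\bar z_{k-1}\|^2\le\frac{CL}{\mu^2}\big(\Delta_f(\bar z_0)+\mu\delta^2\big).
\]
\end{lem}

\begin{proof}
Put $e_0=(y_0-\bar y_0)/(1-\theta)$ and $w_0=(a_0,e_0)$. Then $\dot z_k=\dot w_k-\theta(a_k,-e_{k-1})$ for $1\le k\le K$. Define
\[
W^2=\|e_0\|^2+\sum_{k=1}^K\|w_k\|^2,\qquad Z^2=\|w_K\|^2+\sum_{k=1}^K\|\dot w_k\|^2 .
\]
By $2\ip{\dot w_k}{w_k}=\|w_k\|^2-\|w_{k-1}\|^2+\|\dot w_k\|^2$ and the Cauchy--Schwarz inequality,
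\[
-4L\sum_{k=1}^K\ip{\dot z_k}{w_k}\le2L\|w_0\|^2-2LZ^2+4L\theta W^2 .
\]
Next, $(\sum_{k=0}^K\|\dot z_k\|^2)^{1/2}\le Z+\theta W+\delta$. Summation by parts therefore gives
\begin{align*}
\sum_{k=1}^K\ip{J(\dot z_k-\dot z_{k-1})}{w_k}
&=\ip{J\dot z_K}{w_K}-\sum_{k=1}^K\ip{J\dot z_{k-1}}{\dot w_k}-\ip{J\dot z_0}{w_0}\\
&\le LZ(Z+\theta W+\delta)+L\delta\|w_0\|\\
&\le2LZ^2+\tfrac L2\theta^2W^2+L\delta^2+\tfrac L2\|w_0\|^2 .
\end{align*}
Sum \eqref{eq:step} over $k$ and insert these two bounds. The terms in $Z$ cancel. Since $L\theta=\mu/40$ and $\|e_0\|\le2\delta$, we get
\begin{equation}\label{eq:sum}
\frac{\theta\mu}4\sum_{k=1}^K\big(\|d_k\|^2+\|e_k\|^2\big)\le V_0-V_K+\frac\mu{16}\|a_0\|^2+C\mu\delta^2 .
\end{equation}

Convexity gives $2f(m_K,\bar y_K)\le f(\bar z_K)+\Psi(\bar y_K)$, so $-V_K\le\sup\Psi$. Let $x^*$ minimize $f(\cdot,\bar y_0)$ over $\X$. From $a_0=(x_0-\bar x_0)+2(\bar x_0-m_0)$ and strong convexity,
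\begin{align*}
\tfrac\mu{16}\|a_0\|^2&\le\tfrac\mu8\delta^2+\mu\|\bar x_0-x^*\|^2+\mu\|m_0-x^*\|^2\\
&\le\tfrac\mu8\delta^2+2f(\bar z_0)+2f(m_0,\bar y_0)-4\Psi(\bar y_0).
\end{align*}
Hence the right-hand side of \eqref{eq:sum} is at most
\[
3f(\bar z_0)-4\Psi(\bar y_0)+\sup\Psi+C\mu\delta^2\le3\Delta_f(\bar z_0)+C\mu\delta^2 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:up}
Suppose that Assumption \ref{ass:bil} holds. Whichever of $F$ and $G$ is strongly convex, the iterates of Algorithm \ref{alg:1} satisfy
\[
\sum_{k=1}^\infty\res(z_k)^2\le C\kappa^2L\big(\Delta_f(\bar z_0)+\mu\delta^2\big).
\]
In particular, if $z_{-1}=z_0=\bar z_0$, an $\eps$-stationary iterate occurs within $1+C\kappa^2L\Delta_f(z_0)\eps^{-2}$ iterations. Without constraints, the same bounds hold for each of the two query sequences.
\end{thm}

\begin{proof}
By \eqref{eq:opt},
\[
\res(z_k)\le2L\|z_k-\bar z_{k-1}\|+L\|\dot z_k-\dot z_{k-1}\|+4L\|\dot z_k\| .
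\]
We have $\dot z_k=(z_k-\bar z_{k-1})-(z_{k-1}-\bar z_{k-1})$ and $z_k-\bar z_k=(1-\theta)(z_k-\bar z_{k-1})$. Hence $\sum_{k=0}^K\|\dot z_k\|^2\le C\delta^2+C\sum_{k=1}^K\|z_k-\bar z_{k-1}\|^2$. Apply Lemma \ref{lem:sum} and let $K\to\infty$. For the last claim, both query points in Step 2 are within distance $\|z_k-\bar z_{k-1}\|+\|\dot z_k-\dot z_{k-1}\|$ of $z_k$, and $\nabla f$ is $2L$-Lipschitz.
\end{proof}

Adding the regularization of \cite{Xu} on both sides gives the rate of AGP with one set of parameters.

\begin{cor}\label{cor:up}
Let $f$ be as in Assumption \ref{ass:bil}, except that one of $F,G$ is merely convex. Suppose that $\|z\|\le R$ on $\X\times\Y$ and that $0<\eps\le LR$. Set $\mu=\eps/(2R)$. Apply Algorithm \ref{alg:1} to $f+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2$, with $2L$ in place of $L$ and with $\delta=0$. Then an $\eps$-stationary point of $f$ occurs within
\[
\cO\big(L^3R^2(\max f-\min f+\eps R)\,\eps^{-4}\big)
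\]
iterations, where the maximum and minimum are over $\X\times\Y$.
\end{cor}

\begin{proof}
The regularization changes $\res$ by at most $\mu R=\eps/2$. The initial gap of the regularized function is at most $2(\max f-\min f+\mu R^2)$. Apply Theorem \ref{thm:up} with accuracy $\eps/2$.
\end{proof}

\subsection{A Matching Lower Bound}

In this subsection there are no constraints. Call a linear single-loop algorithm \emph{$(L,\mu)$-unified} if $\nabla f(z_k')\to0$ and $\nabla f(z_k'')\to0$ on every run, for every $f$ that satisfies Assumption \ref{ass:bil} and has finite $\Delta_f$. Algorithm \ref{alg:1} has this property by Theorem \ref{thm:up}. We will use the property only for quadratic $f$.

In the next three lemmas, the algorithm is $(L_0,\mu)$-unified, where $L_0\ge2$ is a sufficiently large absolute constant and $\mu$ is below a sufficiently small absolute constant. The constants $C$ do not depend on $L_0$. Define
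\[
P=\frac{D_x}{N_x}=\frac{p_x}{1-p_x},\quad Q=\frac{D_y}{N_y}=\frac{p_y}{1-p_y},\quad
E_x=\frac{M_x}{N_x}=\frac{T_x}{1-p_x},\quad E_y=\frac{M_y}{N_y}=\frac{T_y}{1-p_y}.
\]
On these rational functions, and on $T$, a prime denotes the derivative.

\begin{lem}\label{lem:freq}
(a) We have $P(1)=Q(1)=0$, $E_x(1)=E_y(1)=1$ and $P'(1),Q'(1)\ge0$. Moreover,
\begin{equation}\label{eq:slope}
E_x'(1)+E_y'(1)+P'(1)-Q'(1)\ge(1/\mu-1)\,Q'(1).
\end{equation}

(b) There is $\zeta=e^{i\omega}$ with $0<|\omega|\le C\mu$ at which $E_x,E_y$ are finite, $|P|,|Q|\le C\mu$, and $|E_xE_y|\ge4$.
\end{lem}

\begin{proof}
Let $|a|,|c|,w\le1$, $\max\{a,c\}\ge\mu$ and $ac+w>0$. Then $q_{a,c,w}$ satisfies Assumption \ref{ass:bil}, has a finite gap, and has a nonsingular Hessian. By Lemma \ref{lem:quad}(a), $\chi_{a,c,w}$ is stable.

The constant runs given by \eqref{eq:forced} on $q_{1,1,0}+\ip{d_x}x+\ip{d_y}y$ must be stationary. Therefore $p_x(1)=p_y(1)=0$ and $T_x(1)=T_y(1)=1$.

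By \eqref{eq:ratio} for $(1,1,w)$ with $w\in[0,1]$, both $H=1+T$ and $1/H$ are admissible. By \eqref{eq:ratio} for $(a,1,0)$ with $a\in(0,1]$, the function $p_x$ omits $(-\infty,0)$ on $\E$. It is not constant, so by the open mapping theorem it also omits $0$ in the interior. Thus $p_x$ is admissible, and so is $p_y$.

(a) The values at $1$ follow from the above. The derivatives of $P,Q$ at $1$ equal those of $p_x,p_y$, and these are nonnegative because $p_x,p_y>0$ on $(1,\infty)$. Let $w\downarrow\mu$ in \eqref{eq:key}. The function $\mu T-(1-2p_x)(\mu+(1-\mu)p_y)$ is then nonnegative on $[1,\infty)$, and it vanishes at $1$. Its derivative at $1$ is therefore nonnegative:
\[
\mu T'(1)+2\mu P'(1)\ge(1-\mu)Q'(1).
\]
This is \eqref{eq:slope}, because $T'(1)=E_x'(1)+E_y'(1)-P'(1)-Q'(1)$.

(b) Let $\lambda_1$ be the first real point above $1$ where $\max\{p_x,p_y\}=1/4$. By \eqref{eq:key} with $w=2\mu$,
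\begin{equation}\label{eq:pT}
\max\{p_x,p_y\}\le4\mu T\qquad\text{on }[1,\lambda_1].
\end{equation}
In particular $H(\lambda_1)\ge1/(16\mu)$. Since $H(\infty)=1$, Lemma \ref{lem:harm}(b) gives $s(\lambda_1)\le4\sqrt\mu$.

As $H(1)=2$ and $\mu$ is small, there is $\lambda_2\in(1,\lambda_1)$ with $H(\lambda_2)=10240$. By \eqref{eq:pT}, $p_x(\lambda_2),p_y(\lambda_2)\le C\mu$. Apply Lemma \ref{lem:harm}(b) to whichever of $p_x,p_y$ equals $1/4$ at $\lambda_1$. This gives
\[
s(\lambda_2)\le C\sqrt\mu\,s(\lambda_1)\le C\mu .
\]

Finally, apply Lemma \ref{lem:harm}(a) at $\lambda_2$ to the admissible functions $1/H$, $p_x$, $p_y$ and $1-1/\zeta$. We obtain $\zeta=e^{i\omega}$ with $|T|\ge9$, $|p_x|,|p_y|\le C\mu\le1/2$, and $|\omega|\le C\mu$. Hence $|E_xE_y|\ge9/(3/2)^2=4$. Also $\omega\ne0$, because $T(1)=1$.
\end{proof}

We need two special cases of \eqref{eq:latent}. For the point $\zeta$ in Lemma \ref{lem:freq}(b), we may take $x_k'$ and $y_k''$ to be arbitrary multiples of $\zeta^k$. Then
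\begin{equation}\label{eq:rot}
u_k=-P(\zeta)x_k',\quad x_k''=E_x(\zeta)x_k',\qquad v_k=Q(\zeta)y_k'',\quad y_k'=E_y(\zeta)y_k''.
\end{equation}
Taking $\xi_k$ and $\eta_k$ affine in $k$, we may also let $x_k'$ and $y_k''$ be arbitrary affine sequences with slope $\nu$. By Lemma \ref{lem:freq}(a),
\begin{equation}\label{eq:ramp}
u_k=-P'(1)\nu,\quad x_k''=x_k'+E_x'(1)\nu,\qquad v_k=Q'(1)\nu,\quad y_k'=y_k''+E_y'(1)\nu .
\end{equation}
These choices can be made separately in each coordinate.

Fix a smooth nondecreasing function $\varsigma$ on $[0,\infty)$ that equals the identity on $[0,1]$ and is constant on $[2,\infty)$. Put $\sigma(x)=\varsigma(|x|)x/|x|$ for $x\in\C$, with $\sigma(0)=0$. Then $\sigma$ and its first two derivatives are bounded. For $t_*\ge1$, put $h(t)=t_*\sigma(t/t_*)$ on $\R$. Thus $h(t)=t$ for $|t|\le t_*$, $|h|\le Ct_*$, and $|h''|\le C$.

Say that the algorithm is \emph{slow} if there is a fixed initial memory with the following property. For every sufficiently large $\hat\Delta$, some $f$ satisfies Assumption \ref{ass:bil} with constants $(L_0,\mu)$, has $\Delta_f(0)\le\hat\Delta$, and has $\|\nabla f\|>1/8$ at both query points for all $k\le\hat\Delta/(C\mu^2)$.

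If the algorithm moves slowly on flat slopes, then it moves far more slowly along a coupled valley.

\begin{lem}\label{lem:valley}
If $\max\{P'(1),Q'(1)\}\ge1/\mu$, then the algorithm is slow.
\end{lem}

\begin{proof}
By symmetry, assume $Q'(1)\ge1/\mu$. Let $1/\nu$ be the left-hand side of \eqref{eq:slope}, so that $0<\nu\le2\mu^2$. On $\R\times\R$, take
\[
f(x,y)=-\tfrac12(x-y)^2-h(x).
\]
Then $\Phi=-h$, so $\Delta_f(0)\le\hat\Delta$ for $t_*=\hat\Delta/C$.

In \eqref{eq:ramp}, choose $x_k'=\nu k$ and $y_k''=x_k''-Q'(1)\nu$. Then $\partial_yf(z_k'')=v_k$. As long as $|x_k'|\le t_*$, we also have
\[
\partial_xf(z_k')=y_k'-x_k'-1=\nu\big(E_x'(1)+E_y'(1)-Q'(1)\big)-1=-P'(1)\nu=u_k .
\]
For large $t_*$, both $|x_k'|$ and $|x_k''|$ are at most $t_*$ whenever $k\le t_*/(2\nu)$. At such query points $\partial_xf+\partial_yf=-1$, so $\|\nabla f\|\ge1/\sqrt2$.
\end{proof}

In the remaining case we sustain a rotation at the frequency of Lemma \ref{lem:freq}(b). It uses only $\cO(\mu^2)$ of the initial gap per iteration.

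\begin{lem}\label{lem:helix}
If $\max\{P'(1),Q'(1)\}\le1/\mu$, then the algorithm is slow.
\end{lem}

\begin{proof}
Evaluate $P,Q,E_x,E_y$ at the point $\zeta=e^{i\omega}$ of Lemma \ref{lem:freq}(b). By symmetry, assume $|E_y|\ge2$. Put
\[
\rho=\frac{Q+\mu}{E_xE_y},\qquad\gamma_1=P-\rho,\qquad\gamma_2=-P\rho .
\]
All three have modulus at most $C\mu$. Fix a smooth function $\psi$ on $\C$ that equals $1$ on the disc of radius $3/4$ and vanishes outside the open unit disc. For $x=(x^{(1)},x^{(2)},t,r)\in\C^2\times\R^2$ and $y\in\C$, let $f=F(x)+\ip{x^{(2)}}y-G(y)$, where
\begin{align*}
F(x)&=\ip{\sigma(x^{(1)})}{\sigma(x^{(2)})}+\sum_{j=1}^2\ip{\sigma(x^{(j)})}{\gamma_je^{it/\sqrt\mu}}+\psi(x^{(1)})\sin r-\vartheta h(t),\\
G(y)&=\tfrac\mu2|y|^2+\tfrac12\max\{|y|-\tfrac12,0\}^2,\\
\vartheta&=P'(1)\sqrt\mu\,\omega+\mu^{-1/2}\big(\ip{-1}{i\gamma_1}+\ip\rho{i\gamma_2}\big).
\end{align*}

We first check the assumptions on $f$. We have $|\vartheta|\le C\sqrt\mu$, because $P'(1)|\omega|\le C$. Since $|\gamma_j|\le C\mu$, the Hessian of $F$ is bounded by an absolute constant, and we take $L_0$ at least this large. The function $G$ is $\mu$-strongly convex with $2$-Lipschitz gradient. Also $\Phi\ge F$ and $\Phi(0)=F(0)=f(0)$. Therefore
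\[
\Delta_f(0)\le F(0)-\inf F\le C+C\sqrt\mu\,t_* .
\]
This is at most $\hat\Delta$ for $t_*=\hat\Delta/(C\sqrt\mu)$ and large $\hat\Delta$.

Next we exhibit the run. Take
\[
x_k'=(-\zeta^k,\ \rho\zeta^k,\ \sqrt\mu\,\omega k,\ 0),\qquad y_k''=\zeta^k/E_y .
\]
Define the remaining sequences by \eqref{eq:rot} in the complex coordinates and by \eqref{eq:ramp} in the real ones. Then $y_k'=\zeta^k$, $v_k=Qy_k''$, and
\[
u_k=\big(P\zeta^k,\ -P\rho\zeta^k,\ -P'(1)\sqrt\mu\,\omega,\ 0\big).
\]
The coordinates $x^{(1)},x^{(2)},r$ of $x_k''$ are $-E_x\zeta^k$, $(Q+\mu)y_k''$ and $0$.

Suppose that $\sqrt\mu\,|\omega|k\le t_*$, which holds for all $k\le\hat\Delta/(C\mu^2)$. At $x_k'$ we have $e^{it/\sqrt\mu}=\zeta^k$, so the choice of $\vartheta$ gives
\[
\nabla_xf(z_k')=\big((\rho+\gamma_1)\zeta^k,\ (-1+\gamma_2+1)\zeta^k,\ -P'(1)\sqrt\mu\,\omega,\ 0\big)=u_k .
\]
Since $|y_k''|\le1/2$, we also have $\nabla_yf(z_k'')=(Q+\mu)y_k''-\mu y_k''=v_k$. By Lemma \ref{lem:poly}, these are the query points of a run. Its initial memory does not depend on $t_*$.

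It remains to bound the gradient from below. At $z_k'$,
\[
|\nabla_yf|=|\rho-\mu-\tfrac12|>\tfrac18 .
\]
At $z_k''$ there are two cases. If $|E_x|\le3/4$, then $\partial_rf=1$. Otherwise
\[
|\nabla_{x^{(2)}}f|\ge|\sigma(-E_x\zeta^k)|-|y_k''|-|\gamma_2|\ge\tfrac34-\tfrac12-C\mu>\tfrac18 .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:low}
There are absolute constants $\kappa_1,c_1>0$ such that the following holds. Let $\kappa=L/\mu\ge\kappa_1$ and $\Delta>0$, and let $\mathcal A$ be an $(L,\mu)$-unified linear single-loop algorithm. Then there are $C_{\mathcal A},\eps_0>0$, independent of $\eps$, with this property. For every $\eps\le\eps_0$, there are an unconstrained problem satisfying Assumption \ref{ass:bil} with $n+m\le8$ and $\Delta_f(0)\le\Delta$, and an initial memory of norm at most $C_{\mathcal A}\eps$, such that
\[
\min\big\{\|\nabla f(z_k')\|,\|\nabla f(z_k'')\|\big\}>\eps\qquad\text{for all }k\le c_1\kappa^2L\Delta\,\eps^{-2}.
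\]
\end{thm}

\begin{proof}
Use the scaling $f(z)=\ell R^2\hat f(z/R)$ with $\ell=L/L_0$ and $R=8\eps/\ell$. The scaled algorithm does not depend on $\eps$, and it is $(L_0,L_0/\kappa)$-unified. For large $\kappa_1$, it is slow by Lemmas \ref{lem:valley} and \ref{lem:helix}. Take $\hat\Delta=\ell\Delta/(64\eps^2)$, which is large when $\eps$ is small. Then $\Delta_f(0)\le\Delta$, and $\|\nabla f\|>\ell R/8=\eps$ at the query points for $k\le\hat\Delta\kappa^2/(CL_0^2)$. The initial memory is $R$ times a fixed vector.
\end{proof}

Theorem \ref{thm:up} matches this bound for the same initializations. Indeed, without constraints $\Delta_f$ is nonnegative with a $C\kappa L$-Lipschitz gradient, so $\Delta_f(\bar z_0)\le2\Delta_f(0)+C\kappa L\|\bar z_0\|^2$. From any initial memory of norm $\cO(\eps)$, Algorithm \ref{alg:1} therefore needs $\cO(\kappa^2L\Delta\eps^{-2})$ iterations as $\eps\to0$.

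\section{Conclusions and Discussion}\label{sec:5}

The dependence of the parameters of AGP on the setting cannot be removed by linear memory with constant coefficients. At the same cost per iteration, every such algorithm that satisfies Assumption \ref{ass:stab} fails at constant accuracy in one of the two settings, from some initial memory. With bilinear coupling, one parameter choice suffices. The optimal complexity in this algorithm class is then $\Theta(\kappa^2\eps^{-2})$, in the sense of Theorems \ref{thm:up} and \ref{thm:low}.

Three questions remain open. First, Theorem \ref{thm:imp} chooses the entire initial memory. For algorithms with more than one stored vector per player, we have not proved it under a prescribed initialization, such as placing the smoothing centers at the starting point. Second, we have no lower bound matching the rate $\eps^{-4}$ in Corollary \ref{cor:up}. Third, with several gradient evaluations per iteration, one can always make the best iterate converge in both settings. We do not know whether a bounded number of evaluations, with constant coefficients, can make all query sequences converge in both settings for general coupling.

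\end{document}
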